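\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{endnotes}
\let\footnote=\endnote

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Type I Error of Smoothed Estimating Equations]{A Short Proof of the Type I Error Expansion\\ for Smoothed Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{\sc Abstract}
Kaplan and Sun (2017) expand the type I error of a $\chi^2$ test based on smoothed estimating equations (SEE) for instrumental variables quantile regression. They conclude that one bandwidth minimizes both this error and the mean squared error (MSE) of the SEE. We give a short, self-contained proof of their expansion. Given the instruments, the test statistic is the squared length of a sum of independent vectors, and on centered balls this sum can be replaced by a normal vector with the same mean and variance. No Edgeworth expansion is invoked, and a technical condition on the kernel is dropped. For a kernel of order $r$ and a bandwidth $h\propto n^{-\kappa}$, we obtain the originally stated remainder when $1/(2r-1)\le\kappa\le1/2$, a range that contains the optimal rate. For every other admissible $\kappa$, we show that the stated remainder is false, and our proof gives a corrected one.

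\section{Introduction}

Tests in instrumental variables quantile regression (IV-QR) can be built directly from the moment conditions. Kaplan and Sun (2017), henceforth KS, smooth the indicator function in these conditions and ask how much smoothing is best. Their central distributional result, Theorem 3 of that paper, is an expansion of the null rejection probability of a chi-square test. Its leading correction is proportional to the leading correction in the MSE of the smoothed estimating equations (SEE), so both criteria select the same bandwidth. This paper gives a new proof of that theorem. Their moment formulas and optimal bandwidth are recovered along the way.

The proof rests on three simplifications. First, we condition on the instruments. The estimated variance matrix then becomes a constant, and the statistic needs no stochastic expansion. Second, we use only the real part of one characteristic function, which suffices because the acceptance region is symmetric. Skewness then falls into the remainder, so a plain normal approximation does the work of an Edgeworth expansion. Third, we obtain the necessary Cram\'er-type bound from a single change of variables, with no extra condition on the kernel. The main tools left are Taylor's theorem and Fourier inversion.

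The argument also determines when the stated remainder is valid. KS give it as $O(h^2+nh^{2r+1})$ for $h\propto n^{-\kappa}$ and $1/(2r)<\kappa<1$. On this whole range we prove the bound $O(h^2+n^2h^{4r}+n^{-1})$. The two agree when $1/(2r-1)\le\kappa\le1/2$. For other $\kappa$, a normal location model shows that our additional terms are really present. The conclusion of KS about the optimal bandwidth is unaffected.

The closest earlier work is KS, whose proof is the only one we know. It draws on the expansions for smoothed quantile procedures in Horowitz (1998) and Whang (2006), which have a predecessor in Chen and Hall (1993). The idea that smoothing supplies a Cram\'er condition with a gap of order $h$ comes from that literature. Chernozhukov, Hansen, and Jansson (2009) condition on the instruments to obtain finite-sample inference in unsmoothed IV-QR. The extra accuracy of the normal approximation on centered balls goes back to Esseen (1945). G\"otze and Zaitsev (2014) obtain the rate $n^{-1}$ for iid sums in dimension at least five, and Gaunt, Pickett, and Reinert (2017) use symmetry to obtain it for smooth test functions; see Naumov, Samsonov, Spokoiny, and Ulyanov (2026) for recent developments. We need indicators of balls, every dimension, and summands that are neither centered nor identically distributed, so we prove our comparison directly. Adding a little noise and separating low from high frequencies are standard devices; see Bhattacharya and Rao (1976).

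Section \ref{sec:see} defines the test and contrasts the two proofs. Section \ref{sec:mse} lists the assumptions and computes the MSE, and Section \ref{sec:eI} turns the MSE into a rejection probability. The appendix contains all proofs.

\section{Smoothed Estimating Equations}\label{sec:see}

\subsection{Setup}

Fix a quantile $q\in(0,1)$. The model is $Y_j=X_j'\beta_0+U_j$, with instruments $Z_j\in\mathbb R^d$. Given a smoothed indicator $G$ and a bandwidth $h$, the SEE at the true parameter are
\[
m_n\equiv\frac1{\sqrt n}\sum_{j=1}^nZ_j\xi_j,\qquad \xi_j\equiv G(-U_j/h)-q .
\]
Put
\[
V\equiv q(1-q)\E(Z_jZ_j'),\qquad
\hat V\equiv\frac{q(1-q)}n\sum_{j=1}^nZ_jZ_j',\qquad
S_n\equiv m_n'\hat V^{-1}m_n ,
\]
with $S_n$ defined arbitrarily if $\hat V$ is singular. Let $\cG_d$ be the $\chi^2_d$ distribution function, and let $\cG_d(c_\alpha)=1-\alpha$. The test rejects $\beta=\beta_0$ when $S_n>c_\alpha$. The MSE of the SEE is
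\[
\MSE\equiv\E(m_n'V^{-1}m_n).
\]
We use Euclidean norms for vectors, operator norms for matrices, and symmetric matrix square roots. All statements are for $n$ large enough.

\subsection{Comparison with the original proof}

KS proceed in four steps. They expand $\hat V^{-1}$ and use tail bounds to replace $S_n$ by a surrogate $S_n^L$. They invoke an Edgeworth expansion for the standardized $m_n$, referring to earlier papers for the argument. They integrate against it to approximate the characteristic function of $S_n^L$. Finally, they invert the result term by term.

We use none of these steps. Avoiding the first has a further benefit. That step treats $\hat V-V$ as an error of order $h^2$, whereas its order is generally $n^{-1/2}$. The latter is larger when $\kappa>1/4$, as it is for the optimal bandwidth with a second-order kernel. After conditioning, $\hat V-V$ enters our remainder only through its square.

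\section{MSE of the SEE}\label{sec:mse}

Let $F(\cdot\mid z)$ and $f(\cdot\mid z)$ denote the distribution function and density of $U_j$ given $Z_j=z$. We drop the index $j$ when only one observation is involved.

\begin{assumption}\label{a:iid}
The observations $(X_j,Z_j,Y_j)$ are iid.
\end{assumption}

\begin{assumption}\label{a:Z}
$Z$ is bounded and $\E(ZZ')$ is invertible.
\end{assumption}

\begin{assumption}\label{a:f}
For almost all $z$, and all $u$ in a fixed interval around zero: (i) $P(U<0\mid Z=z)=q$; (ii) $f(u\mid z)$ exists, is at least a constant $f_{\min}>0$, and has $r\ge2$ continuous derivatives in $u$; (iii) $|f^{(s)}(u\mid z)|\le C(z)$ for $0\le s\le r$, where $\E[C(Z)\|Z\|]<\infty$.
\end{assumption}

\begin{assumption}\label{a:G}
$G(v)=\int_{-\infty}^vG'(w)\,dw$, where $G'$ is bounded, symmetric, and zero outside $[-1,1]$. The kernel $G'$ integrates to one, its moments of orders $1,\dots,r-1$ vanish, and $g_r\equiv\int v^rG'(v)\,dv\ne0$. Also, $\gamma\equiv1-\int_{-1}^1G^2(v)\,dv>0$.
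\end{assumption}

\begin{assumption}\label{a:h}
The bandwidth is proportional to $n^{-\kappa}$, with $\kappa\in(1/(2r),1)$.
\end{assumption}

These are Assumptions 1--5 of KS without their Assumption 4(iii), a sign condition on polynomials in $G$ that serves the Edgeworth expansion. KS print the moment condition in Assumption \ref{a:f}(iii) with $\|Z\|^2$, which is equivalent when $Z$ includes a constant. In general it is the first power that makes $\E(B)$ below well defined, and their proof uses it, even taking $C$ to be bounded.\footnote{The list of derivatives in Assumption 3(iii) of KS also skips $s=1$. This makes no difference: on a fixed interval, bounds on $f$ and $f^{(r)}$ control all intermediate derivatives up to a constant factor.} We allow unbounded $C$. Note that symmetry forces $r$ to be even.

The first lemma contains everything we need to know about the smoothing.

\begin{lemma}\label{lem:one}
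Under Assumptions \ref{a:f}--\ref{a:h}, there is $c>0$ such that, almost surely,
\begin{align}
\E(\xi\mid Z)&=h^r(g_r/r!)f^{(r-1)}(0\mid Z)+O\big(C(Z)h^{r+1}\big),\label{eq:mean}\\
\Var(\xi\mid Z)&=q(1-q)-h\gamma f(0\mid Z)+O\big(C(Z)h^2\big),\label{eq:var}\\
\big|\E(e^{is\xi}\mid Z)\big|&\le1-ch\min(s^2,1)\quad\text{for all real }s.\label{eq:cramer}
\end{align}
The implied constants are nonrandom.
\end{lemma}

In the notation of KS, let
\[
A\equiv[\gamma f(0\mid Z)]^{1/2}V^{-1/2}Z,\qquad
B\equiv(g_r/r!)f^{(r-1)}(0\mid Z)V^{-1/2}Z .
\]
Averaging \eqref{eq:mean} and \eqref{eq:var} over $Z$ recovers their Theorem 1 and their MSE formula.

\begin{proposition}\label{prop:mse}
Under Assumptions \ref{a:iid}--\ref{a:h}, $m_n\overset{d}{\to}N(0,V)$, and
\begin{align}
\E(m_n)&=\sqrt n\,h^rV^{1/2}[\E(B)+O(h)],\notag\\
V_n\equiv\Var(m_n)&=V^{1/2}[I_d-h\E(AA')+O(h^2)]V^{1/2},\notag\\
\MSE-d&=nh^{2r}\|\E(B)\|^2-h\tr\E(AA')+O(h^2+nh^{2r+1}).\label{eq:mse}
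\end{align}
\end{proposition}

When $\E(B)\ne0$, the two leading terms of \eqref{eq:mse} have their smallest sum at
\begin{equation}\label{eq:hstar}
h^*=\left(\frac{\tr\E(AA')}{2nr\|\E(B)\|^2}\right)^{1/(2r-1)} .
\end{equation}

\section{Type I Error of a Chi-square Test}\label{sec:eI}

\subsection{Normal approximation on centered balls}

Given the instruments, $S_n=\|T\|^2$, where $T=\sum_ja_j\xi_j$ has fixed coefficients $a_j$. The next lemma replaces such a sum by a normal vector. Its error is of smaller order than $n^{-1/2}$ whenever the mean tends to zero.

\begin{lemma}\label{lem:ball}
Fix $K\ge1$ and let Assumption \ref{a:h} hold. Let $\xi_1,\dots,\xi_n$ be any independent random variables, and $a_1,\dots,a_n\in\mathbb R^d$ any nonrandom vectors, with
\[
|\xi_j|\le K,\qquad \|a_j\|\le K/\sqrt n,\qquad
|\E e^{is\xi_j}|\le1-(h/K)\min(s^2,1)\quad\text{for all }s.
\]
Suppose $T=\sum_ja_j\xi_j$ has mean $\mu$ and variance $\Sigma$, with $\|\Sigma-I_d\|\le1/2$, and let $T^*\sim N(\mu,\Sigma)$. Then
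\[
P(\|T\|^2<x)=P(\|T^*\|^2<x)+O\big(n^{-1/2}\|\mu\|+n^{-1}\big),
\]
uniformly over such sums and over bounded $x>0$. The same holds with $\le$ in place of $<$.
\end{lemma}

For a nearly standard normal vector, the probability of a centered ball is in turn governed by one number, the expected squared length.

\begin{lemma}\label{lem:normal}
If $T^*\sim N(\mu,\Sigma)$ with $\|\mu\|\le1$ and $\|\Sigma-I_d\|\le1/2$, then uniformly in $x>0$,
\[
P(\|T^*\|^2<x)=\cG_d(x)-\cG'_{d+2}(x)\big(\tr\Sigma+\|\mu\|^2-d\big)+O\big(\|\Sigma-I_d\|^2+\|\mu\|^4\big).
\]
\end{lemma}

\subsection{The expansion and the optimal bandwidth}

The theorem of KS covers both $S_n$ and the surrogate
\[
S_n^L\equiv(\Lambda_n^{-1}m_n)'[I_d-h\E(AA')](\Lambda_n^{-1}m_n),\qquad
\Lambda_n\equiv V^{1/2}\big(V^{-1/2}V_nV^{-1/2}\big)^{1/2}.
\]
We do not need $S_n^L$ to study $S_n$, but one argument handles both: apply the last two lemmas given the instruments, and take expectations.

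\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:iid}--\ref{a:h} hold, and put $\rho_n\equiv h^2+n^2h^{4r}+n^{-1}$. For $S=S_n$ and for $S=S_n^L$, uniformly over bounded $x>0$,
\begin{equation}\label{eq:main}
P(S<x)=\cG_d(x)-\cG'_{d+2}(x)(\MSE-d)+O(\rho_n).
\end{equation}
Consequently,
\begin{align}
P(S_n^L<x)&=\cG_d(x)-\cG'_{d+2}(x)\big\{nh^{2r}\|\E(B)\|^2-h\tr\E(AA')\big\}+R_n,\label{eq:KS1}\\
P(S_n>c_\alpha)&=\alpha+\cG'_{d+2}(c_\alpha)\big\{nh^{2r}\|\E(B)\|^2-h\tr\E(AA')\big\}+R_n,\label{eq:KS2}
\end{align}
where each remainder $R_n$ is $O(\rho_n)$. If $1/(2r-1)\le\kappa\le1/2$, each is $O(h^2+nh^{2r+1})$.
\end{theorem}

Equation \eqref{eq:main} explains why the two bandwidth criteria agree. To this order, smoothing affects the null distribution only through the mean of the quadratic form, as in the corrections that originate with Bartlett (1937). The remainder is $o(h+nh^{2r})$ for every admissible $\kappa$. The approximate type I error in \eqref{eq:KS2} is minimized by $h^*$ in \eqref{eq:hstar}, which is Proposition 4 of KS. At that bandwidth,
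\[
P(S_n>c_\alpha)=\alpha-\Big(1-\frac1{2r}\Big)\cG'_{d+2}(c_\alpha)\,h^*\tr\E(AA')+O(h^{*2}).
\]

\subsection{Size of the remainder}

KS state the last sentence of Theorem \ref{thm:main} with no restriction beyond Assumption \ref{a:h}. The restriction cannot be relaxed.

\begin{proposition}\label{prop:sharp}
Let $G$ and $h$ satisfy Assumptions \ref{a:G} and \ref{a:h}, with $\kappa\notin[1/(2r-1),1/2]$. There is a model satisfying Assumptions \ref{a:iid}--\ref{a:f} in which, for any $x=c_\alpha\ne3$, the remainders in \eqref{eq:KS1} and \eqref{eq:KS2} have exact order $\rho_n$ and are not $O(h^2+nh^{2r+1})$.
\end{proposition}

Since $G$ is arbitrary here, restoring Assumption 4(iii) of KS does not help.

\section{Conclusion}

The type I error expansion for the SEE follows from a conditional normal approximation on centered balls. The errors $U_j$ and the kernel enter only through Lemma \ref{lem:one}, which gives a conditional mean, a conditional variance, and a bound on a characteristic function. We have not revisited the separate results of KS on local power and on the approximate MSE of the parameter estimator. Lemma \ref{lem:ball} places no restriction on the mean, so it may also be useful for the former.

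\theendnotes

\appendix
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix of Proofs}

\subsection*{Proof of Lemma \ref{lem:one}}

For $k=1,2$ we have $G^k(-U/h)=\int_{-1}^11\{U<-hv\}(G^k)'(v)\,dv$, so
\[
\E[G^k(-U/h)\mid Z]=\int_{-1}^1F(-hv\mid Z)(G^k)'(v)\,dv .
\]
Expand $F(\cdot\mid Z)$ around zero, where it equals $q$. For $k=1$, the expansion to order $r$ gives \eqref{eq:mean}. For $k=2$, the expansion to order one gives $q-h\gamma f(0\mid Z)+O(C(Z)h^2)$, since $\int_{-1}^1v(G^2)'(v)\,dv=\gamma$. Because $\xi$ is bounded,
\[
[q+\E(\xi\mid Z)]^2=q^2+O(|\E(\xi\mid Z)|)=q^2+O(C(Z)h^r).
\]
Subtracting yields \eqref{eq:var}.

For \eqref{eq:cramer}, fix $s$ and $Z$. Let $\theta$ be an argument of $\E(e^{isG(-U/h)}\mid Z)$, and put $w(y)=1-\cos(sy-\theta)\ge0$. With $L=\sup|G'|$,
\begin{align*}
1-|\E(e^{is\xi}\mid Z)|
&=\E[w(G(-U/h))\mid Z]
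\ge\frac{hf_{\min}}L\int_{-1}^1w(G(v))G'(v)\,dv\\
&=\frac{hf_{\min}}L\int_0^1w(y)\,dy
\ge\frac{hf_{\min}}L\left(1-\left|\frac{\sin(s/2)}{s/2}\right|\right).
\end{align*}
The substitution is just the chain rule, so $G$ need not be monotone. The last factor is at least a positive constant times $\min(s^2,1)$. \qed

\subsection*{Proof of Proposition \ref{prop:mse}}

Since $\E(m_n)=\sqrt n\,\E[Z\E(\xi\mid Z)]$, the mean follows from \eqref{eq:mean}. Next,
\[
V_n=\E[ZZ'\Var(\xi\mid Z)]+\Var[Z\E(\xi\mid Z)].
\]
Apply \eqref{eq:var} to the first term. As $Z$ and $\xi$ are bounded, the second is $O(\E\|Z\E(\xi\mid Z)\|)=O(h^r)$. The identity $\MSE=\tr(V^{-1}V_n)+\|V^{-1/2}\E(m_n)\|^2$ now gives \eqref{eq:mse}. Finally, $\E(m_n)\to0$, $V_n\to V$, and the $Z_j\xi_j$ are uniformly bounded, so Lindeberg's central limit theorem applies. \qed

\subsection*{Proof of Lemma \ref{lem:ball}}

Let $\psi$ and $\psi^*$ be the characteristic functions of $T$ and $T^*$, and put $\epsilon=n^{-1/2}\|\mu\|+n^{-1}$. Let $c\le1/(2K^2)$ be a small positive constant.

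\subsubsection*{Low frequencies}
For $|s|\le1/(2K)$ we have $|\E e^{is\xi_j}-1|\le1/2$, so the first four derivatives of $\log\E e^{is\xi_j}$ are bounded in terms of $K$. The cubic term of its Taylor expansion at zero is purely imaginary. Taking $s=t'a_j$ and summing over $j$ gives, for $\|t\|\le c\sqrt n$,
\[
\re\psi(t)=e^{-t'\Sigma t/2+u}\cos(t'\mu+v),\qquad
u=O(\|t\|^4/n),\quad v=O(\|t\|^3/\sqrt n),
\]
with $u$ and $v$ real. The same formula with $u=v=0$ is $\re\psi^*(t)$. Choose $c$ so small that $|u|\le\|t\|^2/8$. Since $t'\Sigma t\ge\|t\|^2/2$ and
\[
|e^u\cos(\theta+v)-\cos\theta|\le|u|e^{|u|}+|\theta v|+v^2/2
\]
for all real $\theta$, we obtain
\begin{equation}\label{eq:low}
|\re\psi(t)-\re\psi^*(t)|=O(\epsilon)\,(\|t\|^4+\|t\|^6)e^{-\|t\|^2/8},\qquad\|t\|\le c\sqrt n .
\end{equation}

\subsubsection*{High frequencies}
If $\|t\|>c\sqrt n$, let $t_0$ be $t$ shrunk to length $c\sqrt n$. Then $|t_0'a_j|\le\min(|t'a_j|,1)$, and $K^2\sum_j(t_0'a_j)^2\ge t_0'\Sigma t_0\ge c^2n/2$. Multiplying the assumed bounds on $|\E e^{is\xi_j}|$ gives the first inequality in
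\begin{equation}\label{eq:high}
|\psi(t)|\le e^{-c^2nh/(2K^3)},\qquad|\psi^*(t)|\le e^{-c^2n/4},\qquad\|t\|>c\sqrt n .
\end{equation}
The second is immediate. As $\kappa<1$, both bounds decay faster than any power of $n$.

\subsubsection*{Inversion}
Let $\tilde T=T+n^{-3}N$ and $\tilde T^*=T^*+n^{-3}N$, with $N$ an independent standard normal vector. This multiplies both characteristic functions by $k(t)=\exp(-\|t\|^2/(2n^6))$, whose integral is $O(n^{3d})$. By \eqref{eq:low} and \eqref{eq:high},
\[
\int_{\mathbb R^d}k(t)\,|\re\psi(t)-\re\psi^*(t)|\,dt=O(\epsilon).
\]
The even part of a density is the inverse Fourier transform of the real part of its characteristic function. Hence the even parts of the densities of $\tilde T$ and $\tilde T^*$ differ uniformly by $O(\epsilon)$. Odd parts integrate to zero over centered balls, so for bounded $R$,
\begin{equation}\label{eq:noisy}
P(\|\tilde T\|<R)=P(\|\tilde T^*\|<R)+O(\epsilon).
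\end{equation}
To remove the noise, note that $P(\|N\|\ge n)\le dn^{-2}$. Therefore
\begin{equation}\label{eq:sandwich}
P(\|\tilde T\|<R-n^{-2})-dn^{-2}\le P(\|T\|<R)\le P(\|\tilde T\|<R+n^{-2})+dn^{-2},
\end{equation}
and the same bounds hold for $P(\|T\|\le R)$. Likewise, because $T^*$ has a bounded density, $P(\|\tilde T^*\|<R\pm n^{-2})=P(\|T^*\|<R)+O(n^{-2})$. Take $R=\sqrt x$ and apply \eqref{eq:noisy} to both ends of \eqref{eq:sandwich}. \qed

\subsection*{Proof of Lemma \ref{lem:normal}}

Write $\Delta=\Sigma-I_d$, and let $\phi$ be the standard normal density on $\mathbb R^d$. The probability is a smooth function of $(\mu,\Delta)$ on the given set, with derivatives bounded uniformly in $x$, and it is even in $\mu$. At $(0,0)$, the $N(\mu,I_d+\Delta)$ density has Hessian $(yy'-I_d)\phi(y)$ in $\mu$, and its gradient in $\Delta$ is half of that matrix. By Taylor's theorem,
\[
P(\|T^*\|^2<x)=\cG_d(x)+\tfrac12\tr[(\Delta+\mu\mu')J]+O\big(\|\Delta\|^2+\|\Delta\|\|\mu\|^2+\|\mu\|^4\big),
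\]
where
\[
J=\int_{\|y\|^2<x}(yy'-I_d)\phi(y)\,dy=[\cG_{d+2}(x)-\cG_d(x)]I_d=-2\cG'_{d+2}(x)I_d .
\]
Here we used rotation invariance and the identities $x\cG_d'(x)=d\,\cG'_{d+2}(x)$ and $\cG'_d-\cG'_{d+2}=2\cG''_{d+2}$, both read off from the chi-square density. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Replacing $Z_j$ by $V^{-1/2}Z_j$ changes nothing in the statement, so let $V=I_d$. Then $S=m_n'Qm_n$. For $S_n$ we have $Q=\hat V^{-1}$. For $S_n^L$, Proposition \ref{prop:mse} gives the nonrandom matrix
\[
Q=V_n^{-1/2}[I_d-h\E(AA')]V_n^{-1/2}=I_d+O(h^2).
\]
Let $\bZ=(Z_1,\dots,Z_n)$, and define
\begin{gather*}
H=\hat V-I_d,\qquad\nu=\E(m_n\mid\bZ),\qquad D=\Var(m_n\mid\bZ)-\hat V,\\
\omega=\|H\|+\|D\|+\|\nu\|^2+h .
\end{gather*}
All implied constants below are nonrandom.

\subsubsection*{Given the instruments}
Suppose first that $\omega$ is below a small constant $\omega_0$. Then $Q=I_d+O(\omega)$. The vector $T=Q^{1/2}m_n$ has conditional mean $\mu=Q^{1/2}\nu$ and conditional variance $\Sigma=Q^{1/2}(\hat V+D)Q^{1/2}=I_d+O(\omega)$. Moreover,
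\[
\tr\Sigma+\|\mu\|^2-d=\iota\tr H+\tr D+\|\nu\|^2+O(\omega^2),
\]
where $\iota=0$ for $S_n$, since then $Q\hat V=I_d$, and $\iota=1$ for $S_n^L$. By \eqref{eq:cramer}, Lemma \ref{lem:ball} applies given $\bZ$, with $a_j=n^{-1/2}Q^{1/2}Z_j$ and a nonrandom $K$. Together with Lemma \ref{lem:normal}, it yields
\begin{equation}\label{eq:cond}
\begin{split}
P(S<x\mid\bZ)&=\cG_d(x)-\cG'_{d+2}(x)\big(\iota\tr H+\tr D+\|\nu\|^2\big)\\
&\quad+O\big(\omega^2+n^{-1/2}\|\nu\|+n^{-1}\big).
\end{split}
\end{equation}
If $\omega\ge\omega_0$, then \eqref{eq:cond} holds trivially, because each term outside the remainder is $O(1+\omega)=O(\omega^2)$.

\subsubsection*{Averaging over the instruments}
We have $\E(H)=0$, and
\[
\E(\tr D+\|\nu\|^2)=\E\|m_n\|^2-\E\tr\hat V=\MSE-d .
\]
It remains to bound the expected remainder in \eqref{eq:cond}. Since $Z$ is bounded, $\E\|H\|^2=O(n^{-1})$. By the triangle inequality,
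\[
n\|D\|\le\sum_j\|Z_j\|^2\,|\Var(\xi_j\mid Z_j)-q(1-q)|,\qquad
\sqrt n\,\|\nu\|\le\sum_j\|Z_j\|\,|\E(\xi_j\mid Z_j)| .
\]
Each sum has iid, bounded, nonnegative terms. By Lemma \ref{lem:one} their mean is $O(p)$, with $p=h$ and $p=h^r$ respectively. The $k$th moment of such a sum is $O(np+(np)^k)$, because its expansion has $O(n^l)$ terms with $l$ distinct indices, each of mean $O(p^l)$. Thus
\[
\E\|D\|^2=O(h/n+h^2),\qquad\E\|\nu\|^4=O(h^r/n+n^2h^{4r}),\qquad n^{-1/2}\E\|\nu\|=O(h^r).
\]
All of these are $O(\rho_n)$. This proves \eqref{eq:main}, and equally its version for $P(S\le x)$.

Substituting \eqref{eq:mse} gives \eqref{eq:KS1} and \eqref{eq:KS2}, since $2nh^{2r+1}\le h^2+n^2h^{4r}$. If $1/(2r-1)\le\kappa\le1/2$, then $nh^{2r}=O(h)$ and $n^{-1}=O(h^2)$, so $\rho_n=O(h^2)$. \qed

\subsection*{Proof of Proposition \ref{prop:sharp}}

Take $d=1$, $X=Z=1$, and $U\sim N(-\Phi^{-1}(q),1)$, where $\Phi$ is the standard normal distribution function. Then $\hat V=V$. Each statistic equals $T^2$, where $T$ is $V^{-1/2}m_n$ times a nonrandom factor $1+O(h^2)$. By Proposition \ref{prop:mse}, the mean and variance of $T$ are
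\[
\mu=\sqrt n\,h^r[\E(B)+O(h)],\qquad\Sigma=1-h\E(A^2)+O(h^2).
\]
Put $z=\sqrt x$, so that $\phi'''(z)=z(3-z^2)\phi(z)\ne0$. Let $R_n$ be the remainder when $P(T^2<x)$ or $P(T^2\le x)$ is expanded as in \eqref{eq:KS1}. The remainder in \eqref{eq:KS2} is of this form with the sign reversed.

\subsubsection*{Large bandwidths}
Let $\kappa<1/(2r-1)$. Choose $q$ with $\phi^{(r-1)}(\Phi^{-1}(q))\ne0$, so that $\E(B)\ne0$. Then $\mu\to0$, $h=o(\mu^2)$, and $\rho_n\sim n^2h^{4r}$. The error in Lemma \ref{lem:ball} is $O(h^2)$. When $\Sigma=1$, the normal probability is $\Phi(z+\mu)+\Phi(z-\mu)-1$, whose quartic term in $\mu$ is $\phi'''(z)\mu^4/12$. Keeping this term in the proof of Lemma \ref{lem:normal} gives
\[
R_n=\frac{\phi'''(z)}{12}\mu^4+O(h^2+h\mu^2+\mu^6)\sim\frac{\phi'''(z)}{12}[\E(B)]^4n^2h^{4r}.
\]

\subsubsection*{Small bandwidths}
Let $\kappa>1/2$, so that $\rho_n\sim n^{-1}$, and choose $q=1/2$. Then $\xi$ is symmetric and $\mu=\E(B)=0$. The variable $V^{-1/2}\xi=2\xi$ is bounded and converges in distribution to a random sign, so its fourth cumulant tends to $-2$. One more Taylor term in the proof of Lemma \ref{lem:ball} gives, for each $t$,
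\[
nk(t)[\psi(t)-\psi^*(t)]\to-\frac{t^4}{12}e^{-t^2/2}.
\]
By \eqref{eq:low}, \eqref{eq:high}, and dominated convergence, this limit also holds in $L^1$. Hence $n$ times the difference of the densities of $\tilde T$ and $\tilde T^*$ converges uniformly to $-\phi^{(4)}/12$. Integrate over $|y|<z\pm n^{-2}$, remove the noise at cost $O(n^{-2})$ as in \eqref{eq:sandwich}, and apply Lemma \ref{lem:normal}. The result is
\[
R_n=-\frac{\phi'''(z)}{6n}+o(n^{-1})+O(h^2)\sim-\frac{\phi'''(z)}{6n}.
\]

In both cases $R_n$ has exact order $\rho_n$, while $h^2+nh^{2r+1}=o(\rho_n)$. \qed

\end{document}
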